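# When Marginal PAGs Fit Together: A Local-to-Global Theorem for Causal Discovery Under Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common check on causal discovery is to learn Partial Ancestral Graphs (PAGs) on small subsets of the variables and see whether they agree. We determine what such agreement guarantees, for acyclic models with latent confounders and no selection bias. Suppose that all pairwise independence tests with at most $r$ conditioning variables have been run, and that on every set of at most $5r+8$ variables the outcomes are exactly those of some ancestral graph. Then, however many variables there are, exactly one valid PAG has the observed adjacencies and entails every observed independence. This PAG reproduces all the outcomes if $r\le2$, or if they are the true (in)dependencies of a regular Gaussian distribution. Without a distributional assumption, the threshold $r\le2$ is sharp: for every $h$, some categorical distribution has all its $h$-variable marginals faithful to ancestral graphs, although its five-variable marginal PAGs come from no common PAG. The subset size $5r+8$ is optimal up to a constant factor. For $r\le2$, we also find an optimal correction of up to $k$ outcomes in time $2^{O(k)}$ times a polynomial.

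## I. Introduction

Constraint-based causal discovery turns the outcomes of conditional independence tests into a graph. When confounders may be hidden, the target is a Markov equivalence class of Maximal Ancestral Graphs (MAGs), represented by a PAG [2]–[4]. With correct and faithful outcomes, Fast Causal Inference (FCI) recovers this PAG. Its anytime version remains sound when conditioning sets are limited to size $r$ [5].

Real outcomes often fit no graph. Ribeiro and Heider [1] show that standard algorithms then return invalid PAGs, or PAGs that contradict observed independencies. Their dcFCI algorithm enforces validity through a greedy search whose steps can be exponential in the number of observed independencies. In their application, they learn a PAG on every five-variable subset and treat agreement among these PAGs as evidence of reliability. They also report that contradictions appear with six variables. Related checks are known as marginal consistency [6] and self-compatibility [7].

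These checks are known to be necessary conditions. Are they also sufficient? Does agreement on subsets of some fixed size guarantee a single explanation of all the variables, or can new contradictions appear at every scale? The latter seems likely at first, because acyclicity, m-separation and the orientation rules all involve paths of unbounded length. Sadeghi's characterization of faithfulness [8] is also global, since it requires a suitable ordering of all the variables.

We answer the question for every $r$. Throughout, models are acyclic and free of selection bias, and all pairwise tests of order at most $r$ are available. Our contributions are as follows.

1. **Validity is local at every order.** If the outcomes fit a MAG on every set of at most $5r+8$ variables, then a unique valid PAG has the observed adjacencies and entails all observed independencies (Theorem 1). All causal claims of the $(r+2)$-variable PAGs then hold in one partial order (Theorem 3).
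2. **There is only one non-local obstruction to an exact fit.** It is the failure of an explicit covering rule. Under the same local hypothesis, it cannot occur for $r\le2$, nor at any order for the true (in)dependencies of a regular Gaussian distribution (Theorem 2).
3. **The threshold is sharp.** From $r=3$ on, that is, from five-variable marginals on, no subset size guarantees an exact fit, even with unlimited categorical data (Theorem 4).
4. **Optimal repair is fixed-parameter tractable for $r\le2$.** Among PAGs contradicting at most $k$ outcomes, one maximizing either Fréchet bound of [1] over these tests can be found in time $2^{O(k)}$ times a polynomial (Theorem 5).

Appendix B discusses earlier work, and Appendix C contains the proofs.

## II. Illustrative Example

Place many variables on a ring, and let the tests of order at most two report the separations of that undirected ring. FCI finds the ring as its skeleton and finds no collider. No MAG without selection bias matches this output, because a childless vertex would be an unshielded collider.

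Inspecting small parts of the *output* does not reveal the defect. Every proper induced subgraph is a union of paths, and is a valid PAG. The *tests* do reveal it. Any four variables $a,b,c,d$ in cyclic order satisfy $a\perp c\mid b,d$ and $b\perp d\mid a,c$ and no other independence, which is again an impossible ring.

Theorem 1 shows that this shrinking always happens. If a defect makes the PAG invalid, or makes it contradict an observed independence, then it is visible in the tests on $O(r)$ variables.

## III. Background

### A. Notation and Terminology

Let $V$ be a set of $p$ variables. Our MAGs have directed and bidirected edges only. Every vertex counts as its own ancestor and descendant, and $\mathrm{An}(\cdot)$ denotes the set of ancestors. We write $Z+t$ and $Z-t$ for adding and removing an element.

A *compositional graphoid* is a symmetric independence relation on disjoint sets for which the following are equivalent:

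- $A\perp B\cup C\mid Z$;
- $A\perp B\mid Z$ and $A\perp C\mid Z$ (decomposition and composition);
- $A\perp B\mid Z$ and $A\perp C\mid Z\cup B$ (weak union and contraction);
- $A\perp B\mid Z\cup C$ and $A\perp C\mid Z\cup B$ (weak union and intersection).

Both m-separation and independence in a regular Gaussian distribution are compositional graphoids [8], [10]. Appendix A collects the other facts we use.

### B. Test Tables and Marginal Consistency

**Definition 1.** A *table of order $r$*, denoted $I$, records an outcome for every pair $\{x,y\}$ and every $Z\subseteq V\setminus\{x,y\}$ with $|Z|\le r$. The outcome is either independence, written $x\perp_Z y$, or dependence, written $x\sim_Z y$. For $W\subseteq V$, the table $I_W$ consists of the tests that involve only variables in $W$.

**Definition 2.** A *model* of $I_W$ is a MAG on $W$ whose m-separations of order at most $r$ are exactly the independencies of $I_W$. The table $I_W$ is *consistent* if it has a model. We call $I$ *$h$-consistent* if $I_W$ is consistent whenever $|W|\le h$, and *locally consistent* if it is $(5r+8)$-consistent.

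Suppose valid PAGs are given on all $(r+2)$-variable subsets, with the same m-separations on overlaps. This is the same as giving an $(r+2)$-consistent table of order $r$. The PAGs are the marginals of one global PAG exactly when that table is consistent.

## IV. From Marginal PAGs to a Global PAG

### A. A Global Order from Local Laws

We first construct a causal order from the table.

**Definition 3.** A set $S$ is a *minimal separator* of $x,y$ if $x\perp_S y$ and $x\sim_{S-s}y$ for all $s\in S$. The elements of such a set lie *between* $x$ and $y$. For each independence $x\perp_Z y$, let
$$N(x,y\mid Z)=\{t\notin Z\cup\{x,y\}: t\sim_Z x\text{ and }t\sim_Z y\}.$$
Write $s\preceq t$ if every such set that contains $s$ also contains $t$. Write $s\approx t$ if $s\preceq t\preceq s$, and $s\prec t$ if $s\preceq t$ but $s\not\approx t$.

The relation $\preceq$ is a preorder. In a model, the sets $N$ are closed under descendants. Hence $s\not\preceq t$ has a *witness*: an independence on at most $r+2$ variables that forbids $s$ from being an ancestor of $t$. The main difficulty is to order the variables within each $\approx$-class.

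**Definition 4.** Let $\sigma(t)$ be the set of pairs $(o,T)$ such that $t\not\preceq o$ and $T$ is a minimal separator of $o,t$. Write $t\sqsubseteq w$ if $t\prec w$, or if $t\approx w$ and $\sigma(t)\subseteq\sigma(w)$.

**Proposition 1 (Local Laws).** *A locally consistent table satisfies the following.*

- **(L1)** *If $x\perp_Z y$, $|Z|<r$ and $t\notin Z\cup\{x,y\}$, then $x\sim_{Z+t}y$ if and only if $t\in N(x,y\mid Z)$.*
- **(L2)** *If $t$ lies between $x$ and $y$, then $t\sqsubseteq x$ or $t\sqsubseteq y$.*
- **(L3)** *Let $x\approx y\approx x'\approx y'$, with $y$ between $x'$ and $y'$. Every minimal separator of $x,y$ is also a minimal separator of $x,x'$ or of $x,y'$.*
- **(L4)** *Let $Z$ be a minimal separator of $a,b$, and let $F\subseteq Z$. Suppose $u\sim_T v$ for every pair $\{u,v\}\subseteq F\cup\{a,b\}$ other than $\{a,b\}$ and every $T$ with $F\setminus\{u,v\}\subseteq T\subseteq Z\setminus\{u,v\}$. Then $z\preceq a$ for all $z\in F$, or $z\preceq b$ for all $z\in F$.*

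**Proposition 2 (Global Order).** *For a locally consistent table, there is a partial order $\le$ on $V$ such that:*

- **(O1)** *every set $N(x,y\mid Z)$ is closed upward;*
- **(O2)** *if $t$ lies between $x$ and $y$, then $t<x$ or $t<y$;*
- **(O3)** *if $s\preceq t$, then $s$ and $t$ are comparable.*

Fix such an order. For $W\subseteq V$, define a graph $G_W$ on $W$ by joining $u$ and $v$ whenever $I_W$ records no independence between them. The edge is $u\to v$ if $u<v$, and $u\leftrightarrow v$ if they are incomparable. This graph is ancestral. Put $G=G_V$.

### B. The Gluing Theorems

**Theorem 1 (Validity Is Local).** *Let $I$ be a locally consistent table of any order $r$. Then $G$ is a MAG with two properties:*

1. *Two variables are adjacent exactly when $I$ records no independence between them.*
2. *Every independence in $I$ is an m-separation.*

*Every MAG with these properties is Markov equivalent to $G$, and $G$ is computable in time polynomial in the size of $I$.*

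In particular, Zhang's orientation rules [4], started from this skeleton, return the same valid PAG for every choice of recorded separators.

The graph $G$ may still entail further separators for pairs that are already non-adjacent. The next rule determines when it does.

**Definition 5.** A *cut* of $E\subseteq V$ is a partition $(A,Z,B)$ of $E$, with empty parts allowed, such that $|Z|\le r$ and $a\perp_Z b$ for all $a\in A$ and $b\in B$. For $v\in A$, we then say that $B$ is *screened* from $v$ in $E$.

A table obeys the *covering rule* if the following holds whenever $v\in E$ and $(A,Z,B)$ is a cut of $E-v$: if the set $\{b\in B:b\sim_Z v\}$ is covered by sets screened from $v$ in $E$, then it is empty.

**Theorem 2 (Exact Gluing).** *A table $I$ is consistent if and only if it is locally consistent and obeys the covering rule. In that case $G$ is a model. Local consistency alone suffices if either*

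1. *$r\le2$, or*
2. *$I$ is the order-$r$ table of a compositional graphoid, such as that of a regular Gaussian distribution.*

Thus three-variable PAGs come from one global PAG as soon as they do so on every 13 variables, and four-variable PAGs as soon as they do so on every 18. For a regular Gaussian distribution, unfaithfulness that is detectable [9] from population tests of order at most $r$ is detectable on $5r+8$ variables.

Causal conclusions can be combined even if the covering rule fails. A *definite claim* of a consistent $I_W$ is a statement "$s$ is an ancestor of $t$" or "$s$ is not an ancestor of $t$", with $s\ne t$, that holds in all its models.

**Theorem 3 (Causal Claims Never Conflict).** *Let $I$ be a $\max(5r+8,2m)$-consistent table of order $r$. There is one partial order on $V$ that, read as the ancestor relation, satisfies every definite claim of every $I_W$ with $|W|\le m$.*

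### C. The Limits of Marginal Consistency

**Theorem 4 (Sharp Threshold).** *For every $h$, there is a distribution $P$ of finitely many finite-valued variables such that:*

1. *every marginal of $P$ on at most $h$ variables is Markov and faithful to a MAG;*
2. *no compositional graphoid, and hence no MAG, has the same order-3 table as $P$.*

*Consequently, for each $r\ge3$, there is no $h$ for which $h$-consistency implies consistency.*

In the construction, an outcome $y$ depends on a large network beyond what its one visible parent explains. Every small subset attributes this to parents that it does not observe. Yet every other candidate parent is screened from $y$ by at most three variables.

**Proposition 3 (Subset Size).** *For $r\ge2$, the number $5r+8$ cannot be replaced by a number below $2r$ in Theorem 1 or Theorem 2, even for tables of regular Gaussian distributions.*

## V. Optimal Repair of Test Errors

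Theorem 2 gives a polynomial-time consistency test. Attempt the construction in the proof of Proposition 2, and reject if it gets stuck. Otherwise, compare the table of $G$ with the input.

For $r\le2$, every inclusion-minimal inconsistent set of variables has at most 18 elements. It therefore contains at most $c=\binom{18}{2}\left(1+16+\binom{16}{2}\right)$ tests, and any repair must reverse one of them.

**Algorithm 1.** $\mathrm{Repair}(J,k)$, first called with $J=I$.

1. If $J$ is consistent, output $J$ with a model and return.
2. If $k=0$, return.
3. Starting from $W=V$, delete variables one at a time for as long as $J_W$ can be kept inconsistent.
4. For each test inside $W$ on which $J$ agrees with $I$, let $J'$ be $J$ with that outcome reversed, and call $\mathrm{Repair}(J',k-1)$.

**Theorem 5 (Optimal Repair).** *Let $r\le2$. Algorithm 1 runs in time $c^kp^{O(1)}$ and outputs at most $c^k$ consistent tables. If some MAG contradicts $I$ on a set $\Delta$ of at most $k$ tests, then some output differs from $I$ only within $\Delta$.*

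Consider any score that does not decrease when the set of contradicted tests shrinks. The output contains a maximizer of that score among all PAGs contradicting at most $k$ tests, if there are any. When $I$ records the more probable hypothesis of each test, this covers both Fréchet bounds of the straightforward score of [1], taken over the tests of order at most $r$.

## VI. Conclusion, Limitations, and Future Work

Consistency on subsets of $O(r)$ variables guarantees one valid global PAG and jointly satisfiable causal claims from the $(r+2)$-variable marginals. It guarantees an exact fit for marginals on up to four variables, and at every order for regular Gaussian populations. For general five-variable marginals, no subset size does.

Consistency does not show that the resulting PAG is the true one. The Gaussian statement concerns exact independencies. Thresholded sample tests are covered by the statements for arbitrary tables. The constants are large: $5r+8$ is informative only for larger systems, and Algorithm 1 is a complexity result that we have not implemented. The distribution in Theorem 4 is not strictly positive.

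We leave open the best subset size between $2r$ and $5r+8$, the case of selection bias, and the complexity of optimal repair for $r\ge3$.

## Appendix A: Basic Facts About Ancestral Graphs

Let $M$ be an ancestral graph, and let $M[E]$ be its subgraph induced by $E$. A *collider path* is a path all of whose interior vertices are colliders; a single edge counts. The undirected graph $\mathrm{aug}(M)$ joins the ends of every collider path. If $E'\subseteq E$, then $\mathrm{aug}(M[E'])$ is a subgraph of $\mathrm{aug}(M[E])$. A collider walk between distinct vertices can be shortened to a collider path. Hence the neighbours of a childless vertex are pairwise adjacent in $\mathrm{aug}(M)$.

**(M1)** Two vertices are m-connected given $Z$ if and only if they are joined by a *$Z$-open walk*, meaning a walk whose colliders are in $Z$ and whose non-colliders are not [10].

**(M2)** $Z$ m-separates $A$ from $B$ if and only if it separates them in $\mathrm{aug}(M[\mathrm{An}(A\cup B\cup Z)])$ [3].

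**(M3)** For every vertex subset $W$, there is a MAG on $W$ with the same m-separations and ancestral relations within $W$ as $M$ [3].

The next two facts are versions of [11, Lemma 2].

**(M4)** If $x\perp_T y$ in $M$, and $u\in T$ is not in $\mathrm{An}(\{x,y\}\cup(T-u))$, then $x\perp_{T-u}y$. This is immediate from (M2). It follows that a minimal separator $S$ of $x,y$ lies in $\mathrm{An}(\{x,y\})$. Otherwise, we could remove an element of $S\setminus\mathrm{An}(\{x,y\})$ with no proper descendant in $S$.

**(M5)** If $x\perp_Z y$ in $M$, then $N(x,y\mid Z)$ is closed under descendants. To see this, take open walks from $x$ and from $y$ to $t$, and an edge $t\to t'$. If $t'\in Z$, then $x\cdots t\to t'\leftarrow t\cdots y$ is open. If $t'\in\{x,y\}$, one of the walks extends to an open walk between $x$ and $y$. Both cases are impossible, so both walks extend to $t'$.

## Appendix B: Related Work

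*a) Consistency across subsets.* Roumpelaki et al. [6] and Ribeiro and Heider [1] compare marginal PAGs empirically. Faller et al. [7] prove that incompatibility can falsify the output of an algorithm, and describe compatibility as a necessary criterion. Triantafillou and Tsamardinos [15] combine overlapping variable sets by satisfiability solving. We know of no earlier result showing that consistency on subsets of bounded size is sufficient.

*b) Characterizations of faithfulness.* The closest structural result is Sadeghi's [8]. It concerns statements of all orders and assumes a preorder with two stability properties. We take from it the idea of orienting the skeleton by an order. Here the table is truncated, and the existence of the order is derived from small marginals. Claassen and Heskes [11] recover a PAG by logical inference from minimal (in)dependencies, assuming a faithful oracle.

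*c) Low-order and erroneous tests.* Learning from correct low-order tests is studied in [5], [13], [14]. Conflicting outcomes are resolved by general-purpose solvers in [16], [17]. Harviainen et al. [18] study undirected graphs and DAGs under a bounded number of oracle errors.

*d) Borrowed techniques.* The proof of (L3) joins pairs that no small set separates, as in [5], [14], and uses Dirac's argument on minimal separators [19]. Lemma 3 adapts the pairwise-to-global argument of Pearl and Paz [20]. Theorem 4 builds on the classical failure of intersection for variables that copy one another.

## Appendix C: Proofs of Propositions and Theorems

### Proof of Proposition 1

**(L1).** Work in a model on $Z\cup\{x,y,t\}$. Suppose $t\in N(x,y\mid Z)$. Join $Z$-open walks from $x$ and from $y$ at their first visits to $t$. Since $x\perp_Z y$, the junction is a collider, so the joined walk is $(Z+t)$-open. Conversely, a $(Z+t)$-open walk from $x$ to $y$ must visit $t$. Its segments up to the first visit and from the last visit are $Z$-open.

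**(L2).** Let $S\ni t$ be a minimal separator of $x,y$, and suppose $t\not\sqsubseteq x$ and $t\not\sqsubseteq y$. For each $w\in\{x,y\}$, we name at most $2r+3$ variables such that $t\notin\mathrm{An}(w)$ in every model containing them, $t$ and $w$. Together with $S\cup\{x,y\}$, this makes at most $5r+8$ variables, and a model on them contradicts (M4).

If $t\not\preceq w$, take a witness and apply (M5).

Otherwise $t\approx w$, and there is a pair $(o,T)\in\sigma(t)\setminus\sigma(w)$. Take $T+o$ together with a witness of $t\not\preceq o$. Suppose a model containing these variables has a directed path from $t$ to $w$. We have $t\notin\mathrm{An}(o)$ and $T\subseteq\mathrm{An}(\{o,t\})$, so the path avoids $T+o$. Thus $w\sim_T t$.

If also $w\sim_T o$, then $N(o,t\mid T)$ contains $w$ but not $t$, contrary to $w\preceq t$. So $o\perp_T w$. For each $s\in T$, a $(T-s)$-open walk from $o$ to $t$ extends along the path to $w$. Hence $T$ is a minimal separator of $o,w$. Since $w\approx t\not\preceq o$, we get $(o,T)\in\sigma(w)$, a contradiction.

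**(L3).** Let $S$ be a minimal separator of $x,y$, and let $S'\ni y$ be one of $x',y'$. Take a model $M$ on $W=\{x,y,x',y'\}\cup S\cup S'$. By (M4), every vertex is an ancestor of one of $x,y,x',y'$. Call a vertex *high* if it is a descendant of one of these four.

Form $H$ from $\mathrm{aug}(M)$ by joining every pair that no set of at most $r$ vertices separates. Sets of size at most $r$ separate the same pairs in both graphs.

*Step 1: if $u$ is high and $|T|\le r$, then $u\perp_T w$ if and only if $T$ separates $u$ from $w$ in $H$.*

The "if" direction follows from (M2). For the converse, let $B=\{b\in W:u\perp_T b\}$ and $A=W\setminus(B\cup T)$. For $b\in B$, the set $N(u,b\mid T)$ misses $W$. Otherwise, by (M5), it would contain one of the four vertices. It would then contain all four, because they are $\approx$-equivalent, and therefore $u$, which is impossible. Hence $a\perp_T b$ for all $a\in A$ and $b\in B$. By composition and (M2), $T$ separates $A$ from $B$.

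*Step 2: no induced cycle of $H$ of length at least four passes through $y$.*

Suppose there is one. Choose on it a descendant $u$ of $y$ with no proper descendant on the cycle. Its neighbours $a,b$ on the cycle are non-adjacent. They are therefore separated by some $T$ with $|T|\le r$, and necessarily $u\in T$.

Put $T_0=(T\cap\mathrm{An}(\{a,b,u\}))-u$. By (M2), $a\perp_{T_0+u}b$. By the choice of $u$, it is not in $\mathrm{An}(\{a,b\}\cup T_0)$, so (M4) gives $a\perp_{T_0}b$. But $u$ is high and adjacent to $a$ and $b$, so Step 1 gives $u\in N(a,b\mid T_0)$. This contradicts (L1).

*Step 3: conclusion.*

Let $X,Y$ be the components of $x,y$ in $H-S$, and let $X',Y'$ be those of $x',y'$ in $H-S'$. By Step 1 and minimality, every vertex of $S$ has neighbours in both $X$ and $Y$. The same holds for $S'$, $X'$ and $Y'$.

The vertex $y$ is adjacent to every other $s\in S'$. Otherwise, shortest paths from $y$ to $s$ through $X'$ and through $Y'$ would form a cycle excluded by Step 2. Hence $S'\subseteq Y\cup S$, so $S'$ misses $X$.

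Suppose neither $x'$ nor $y'$ lies in $Y$. The connected sets $X'+y$ and $Y'+y$ then both leave $Y$, so both $X'$ and $Y'$ meet $S$. They are therefore connected through $X$ in $H-S'$, a contradiction. Thus some $w\in\{x',y'\}$ lies in $Y$. By Step 1, $S$ is a minimal separator of $x,w$.

**(L4).** Suppose $z\not\preceq a$ and $z'\not\preceq b$, with $z,z'\in F$. Take a model on $Z\cup\{a,b\}$ and the two witnesses, which is at most $3r+6$ variables. By (M3), we obtain a model $M$ on $Z\cup\{a,b\}$ with $z\notin\mathrm{An}(a)$ and $z'\notin\mathrm{An}(b)$.

By (M4), $Z\subseteq\mathrm{An}(\{a,b\})$, so $z\in\mathrm{An}(b)$ and $z'\in\mathrm{An}(a)$. It follows that neither of $a,b$ is an ancestor of the other, and so both are childless.

Choose descendants $\ell\in F$ of $z$ and $\ell'\in F$ of $z'$, each with no proper descendant in $F$. Then $\ell\notin\mathrm{An}(a)$ and $\ell'\notin\mathrm{An}(b)$, so $\ell\ne\ell'$.

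Let $(u,v)$ be any of $(a,\ell)$, $(\ell,\ell')$, $(\ell',b)$. Put $A=\mathrm{An}(F\cup\{u,v\})$ and $T=A\setminus\{u,v\}$. Since $a,b$ are childless, $F\setminus\{u,v\}\subseteq T\subseteq Z\setminus\{u,v\}$, and hence $u\sim_T v$. By (M2), $M[A]$ contains a collider path between $u$ and $v$. Neither has a child in $A$, so this path has arrowheads at both ends.

The three paths concatenate to a walk from $a$ to $b$ whose interior vertices are all colliders in $Z$. This contradicts $a\perp_Z b$. ∎

### Proof of Proposition 2

Let $B$ be a nonempty subset of one $\approx$-class. Call an element of $B$ *inner* if it lies between two elements of $B$. We claim that some maximizer of $|\sigma|$ on $B$ is not inner.

Suppose $y\in B$ lies between $x',y'\in B$, and delete $y$. By (L2), the maximum of $|\sigma|$ is unchanged. By (L3), an element between $y$ and some $x\in B$ also lies between $x$ and one of $x',y'$. So every other inner element stays inner. Repeat until no inner element remains. The surviving set contains a maximizer, and none of its elements was inner in $B$. This proves the claim.

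Order each class linearly from the top down. At each step, place next a non-inner maximizer of the set $B$ of elements not yet placed. Between different classes, put $s<t$ when $s\prec t$. This is a partial order, and (O1) and (O3) are immediate.

For (O2), let $S\ni t$ be a minimal separator of $x,y$, and let $B$ be the set from which $t$ was chosen. Suppose neither $x$ nor $y$ is above $t$. Then each $w\in\{x,y\}$ satisfies $w\in B$ or $t\not\preceq w$. By (L2), we may assume that $y\in B$ and $\sigma(t)\subseteq\sigma(y)$.

Since $t$ is not inner, $x\notin B$. Thus $t\not\preceq x$, and so $y\not\preceq x$. It follows that $(x,S)\in\sigma(y)$. However, $(x,S)\notin\sigma(t)$, because $t\in S$. This contradicts the maximality of $|\sigma(t)|$. ∎

### Proof of Theorem 1

In Lemmas 1, 2, 4 and 5, $I$ is locally consistent, $W\subseteq V$ is fixed, and all sets are subsets of $W$. The relations $\preceq$ and $\le$ remain those defined on $V$. Write ${\downarrow}X$ for the set of elements of $W$ that are $\le$ some element of $X$, and put $H_E=\mathrm{aug}(G_W[E])$. A *separation* of $H_E$ is a partition $(A,Z,B)$ of $E$ with $|Z|\le r$ and no edge between $A$ and $B$.

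**Lemma 1.** *If $x\perp_Z y$ and $Z\cup\{x,y\}\subseteq E\subseteq{\downarrow}(Z\cup\{x,y\})$, then $E$ has a cut $(A,Z,B)$ with $x\in A$ and $y\in B$.*

*Proof.* Let $B=\{b\in E:x\perp_Z b\}$ and $A=E\setminus(B\cup Z)$. If $a\sim_Z b$ with $a\in A$ and $b\in B$, then $a\in N(x,b\mid Z)$. This set is closed upward and misses $Z\cup\{x,y\}$. It therefore misses $E$, a contradiction. ∎

**Lemma 2.** *Every cut of $E$ is a separation of $H_E$.*

*Proof.* A collider path between the two sides of a cut $(A,Z,B)$ has a subpath from $A$ to $B$ with interior in $Z$. It therefore suffices to prove the following claim. If $a,z_1,\dots,z_k,b$ is a collider path of $G_W$, and $F=\{z_1,\dots,z_k\}\subseteq Z\subseteq W\setminus\{a,b\}$ with $|Z|\le r$, then $a\sim_Z b$.

We use induction on $k$. The case $k=0$ is the definition of adjacency. Let $k\ge1$, and suppose $Z\supseteq F$ is inclusion-minimal with $a\perp_Z b$.

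For $z\in F$, induction gives $a\sim_{Z-z}z$ and $z\sim_{Z-z}b$. If $a\perp_{Z-z}b$, then (L1) would give $a\sim_Z b$. So no element of $F$ can be removed from $Z$, and by the choice of $Z$ no other element can. Thus $Z$ is a minimal separator.

The arrowheads on the path give $z_1\not<a$ and $z_k\not<b$. Hence (O2) gives $z_1<b$ and $z_k<a$. The hypothesis of (L4) holds by induction, applied to proper subpaths. By symmetry, we may therefore assume $z_1\preceq a$. By (O3), $a<z_1$. Then $z_k<a<z_1<b$, a contradiction. ∎

Now take $W=V$. Property 1 of the theorem holds by construction. If $x\perp_Z y$, the two lemmas show that $Z$ separates $x$ from $y$ in $H_E$ for $E={\downarrow}(Z\cup\{x,y\})$. This set contains $\mathrm{An}_G(Z\cup\{x,y\})$, so (M2) gives property 2. Every non-adjacent pair is therefore m-separated, and $G$ is maximal.

For uniqueness, we use the criterion of [12]. Two MAGs with the same adjacencies are Markov equivalent if they agree on the collider status of the middle vertex of each unshielded triple, and of the discriminated vertex of each common discriminating path. In both cases, given any separator of the endpoints, the vertex is a collider exactly when it lies outside that separator. Two MAGs with properties 1 and 2 share a separator for every non-adjacent pair, so they agree.

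Finally, $\preceq$, $\sigma$, betweenness and the order are all computed by polynomially many scans of the table. ∎

### Proof of Theorem 2

**Lemma 3.** *The table of a compositional graphoid obeys the covering rule. A locally consistent table obeys it for covers by at most two sets.*

*Proof.* Use the notation of Definition 5, and let $B_1=\{b\in B:b\sim_Z v\}$ and $B_0=B\setminus B_1$. In a compositional graphoid, every cut is a joint independence. Each $b\in B_1$ lies in a screened set, so weak union gives $v\perp b\mid E\setminus\{v,b\}$. Intersection then gives
$$v\perp B_1\mid Z\cup A\cup B_0.$$
By composition, $A+v\perp B_0\mid Z$, and hence $v\perp B_0\mid Z\cup A$. Contraction gives $v\perp B\mid Z\cup A$. Contraction with $A\perp B\mid Z$ gives $A+v\perp B\mid Z$. Thus $B_1=\emptyset$.

For the second statement, suppose $b\in B_1$, and let $S_1,S_2$ be the middle sets of the two screening cuts. Intersect all the sets with $\{v,b\}\cup Z\cup S_1\cup S_2$. The table on these at most $3r+2$ variables has a model, so the first statement gives a contradiction. ∎

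Call $E\subseteq W$ *convex* if it contains every minimal separator $S\subseteq W$ of any two of its elements. By (O2), if $E$ is convex, so is $E\cap{\downarrow}X$ for every $X$. In particular, removing a maximal element preserves convexity.

**Lemma 4.** *Suppose $r\le2$ or $I_W$ obeys the covering rule. If $E$ is convex, every separation $(A,Z,B)$ of $H_E$ is a cut of $E$.*

*Proof.* We use induction on $|E|$, and for fixed $E$ on $|Z|$. The empty set is trivial.

*Case 1: some maximal element $v$ of $E$ lies in $Z$.* It is childless in $G_W[E]$, so its neighbours in $H_E$ are pairwise adjacent. We may therefore assume that none of them lies in $B$. Then $(A+v,Z-v,B)$ is a separation, and hence a cut. For $a\in A$ and $b\in B$, we have $a\perp_{Z-v}b$ and $v\perp_{Z-v}b$. So (L1) gives $a\perp_Z b$.

*Case 2: no maximal element lies in $Z$.* We may assume that some maximal element $v$ lies in $A$. By induction, $(A-v,Z,B)$ is a cut of $E-v$. It remains to show that $B_1=\{b\in B:b\sim_Z v\}$ is empty. For $b\in B$, there are two possibilities.

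- If $E\not\subseteq{\downarrow}\{v,b\}$, then the convex set $E\cap{\downarrow}(Z\cup\{v,b\})$ omits a maximal element of $E$. Induction gives $v\perp_Z b$.
- If $E\subseteq{\downarrow}\{v,b\}$, we use that $v$ and $b$ are non-adjacent. They have a minimal separator, which lies in $E$ by convexity. By Lemma 1, $b$ lies in a set screened from $v$ in $E$.

Thus $B_1$ is covered by screened sets. If the covering rule holds, we are done.

Now let $r\le2$. If $E$ has a second maximal element, at most one $b$ is of the second kind, and Lemma 3 applies. Otherwise, every $b\in B$ lies in a screened set.

Let $K=H_{E-v}$, and let $\partial X$ be the set of vertices outside $X$ with a $K$-neighbour in $X$. We use two facts.

- **(i)** If $X$ is screened, then $|\partial X|\le r$. This follows from Lemma 2.
- **(ii)** If $|\partial X|\le r$ and $X$ is covered by two screened sets, then $X$ is screened. Indeed, $X$, $\partial X$ and the remaining vertices form a separation of $K$. It is a cut of $E-v$ by induction, and Lemma 3 applies.

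In particular, the connected components of a screened set are screened.

Let $Q$ be a component of $K[B]$, and let $X$ be a maximal connected screened set meeting $Q$. Suppose $Q\not\subseteq X$. Choose $b\in Q\cap\partial X$ and a connected screened set $X'\ni b$. By maximality, $X\not\subseteq X'$. Since $X\cup X'$ is connected, $\partial X'$ meets $X$. Also, $\partial X$ meets $X'$ at $b$. Therefore
$$|\partial(X\cup X')|\le 2(r-1)\le r .$$
This is the only place where $r\le2$ is used. By (ii), $X\cup X'$ is screened, contradicting maximality. So $Q\subseteq X$.

Every union of components of $K[B]$ has its boundary in $Z$. Applying (ii) to one component at a time shows that $B$ is screened. Lemma 3 now gives $B_1=\emptyset$. ∎

**Lemma 5.** *Suppose $r\le2$ or $I_W$ obeys the covering rule. Then $G_W$ is a model of $I_W$.*

*Proof.* As in Theorem 1, $G_W$ is a MAG that entails every independence of $I_W$. We prove the converse, taking ancestors in $G_W$.

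Let $D$ be the smallest convex set containing two given vertices $x,y$. We claim that $D\subseteq\mathrm{An}(\{x,y\})$. Otherwise, take a maximal element $t$ of $D\setminus\mathrm{An}(\{x,y\})$. It has no child in $D$. Since $D-t$ is not convex, $t$ belongs to a minimal separator $S$ of some $u,w\in D-t$.

Put $E=D\cap{\downarrow}\{u,w\}$, which is convex and contains $S$. By Lemmas 1 and 2, $H_E$ has a separation $(A,S,B)$ with $u\in A$ and $w\in B$. The neighbours of $t$ in $H_E$ are pairwise adjacent, so moving $t$ to one of the sides leaves a separation. By Lemma 4, $u\perp_{S-t}w$, contradicting minimality. This proves the claim.

It follows that every set closed under ancestors is convex. Suppose $Z$ m-separates $x$ from $y$, with $|Z|\le r$. By (M2), it separates them in $H_E$ for $E=\mathrm{An}(Z\cup\{x,y\})$. Lemma 4 gives $x\perp_Z y$. ∎

A consistent table is locally consistent by (M3), and obeys the covering rule by Lemma 3. The converse and case 1 follow from Lemma 5 with $W=V$. Case 2 follows from Lemmas 3 and 5. ∎

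### Proof of Theorem 3

By Lemmas 3 and 5, $G_W$ is a model of $I_W$ whenever $|W|\le2m$. Write $u\Rightarrow u'$ if "$u$ is an ancestor of $u'$" is a definite claim on some set $W'$ with $|W'|\le m$. Since $G_{W'}$ is a model, $u\Rightarrow u'$ implies $u<u'$. The reflexive transitive closure of $\Rightarrow$ is therefore a partial order, and it satisfies all the positive claims.

For the negative claims, let $s,t\in W$ with $|W|\le m$, and suppose $s\Rightarrow\dots\Rightarrow t$. It suffices to show that $t$ lies in the set $D$ of descendants of $s$ in the model $G_W$.

Call $v\in V$ *reached* if $v\in D$, or if some $w\in D$ satisfies $w<v$ and $w\sim_Z v$ for all $Z\subseteq W\setminus\{w,v\}$ with $|Z|\le r$. A reached element of $W$ lies in $D$, because in the second case $w\to v$ is an edge of $G_W$.

Suppose $u\Rightarrow u'$ is definite on $W'$. By (M3), the model $G_{W\cup W'}$ has a directed path from $u$ to $u'$. We show that being reached passes along each edge $v\to v'$ of this path. If $v\in W$, take $w=v$. If $v\notin W$, keep the same $w$. Then $w<v<v'$, and for $Z\subseteq W\setminus\{w,v'\}$, a $Z$-open walk from $w$ to $v$ in $G_{W\cup W'}$ extends to $v'$.

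Since $s$ is reached, so is $t$. Hence $t\in D$. ∎

### Proof of Theorem 4

We may assume $h\ge5$. Put $q=4h^2$, $L=3^{q+1}h$ and $n=L+q+1$.

*The network.* Each cell $(i,j)$ of an $n\times n$ grid has four vertices, with edges
$$\alpha_{ij}\to\mu_{ij}\leftarrow\beta_{ij},\qquad \mu_{ij}\to\nu_{ij},\qquad \nu_{ij}\to\alpha_{i+1,j},\qquad \nu_{ij}\to\beta_{i,j+1},$$
omitting edges that leave the grid. Call this DAG $D$ and its vertex set $U$. Every vertex is an ancestor of $z=\nu_{nn}$, and $K=\mathrm{aug}(D)$ has maximum degree three.

Let $S\subseteq U$ with $|S|\le h$. The rows and columns that miss $S$ lie in one component of $K-S$, which we call *large*. Every vertex outside it lies in a cell whose row and column both meet $S$. So at most $q$ vertices of $U$ lie outside the large component.

*The local models.* Let $V=U+y$. For $R\subseteq U$, let $D_R$ be $D$ together with a vertex $y$ whose parents are $R+z$.

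Fix $W\subseteq V$ with $|W|\le h$. Call a vertex of $U$ *near* if it is within $K$-distance $q$ of $W\cap U$. Fewer than $L$ vertices are near. Call $R$ *remote* if $|R|>q$ and $R$ has no near vertex. We claim that the m-separations of $D_R$ within $W$ are the same for all remote $R$.

By composition, it suffices to check pairwise statements. Those not involving $y$ are decided in $D$. For the others, the relevant augmented graph is $K$ with a clique added on $R\cup\{z,y\}$.

Given $S\subseteq W\cap U$, call $x\in(W\cap U)\setminus S$ *exposed* if its component in $K-S$ is large or contains $z$. The large component meets $R$. Any other component containing $x$ has at most $q$ vertices, all near, so it misses $R$. Hence:

- $x\sim_S y$ if and only if $x$ is exposed;
- $x\sim_{S+y}x'$ if and only if $x,x'$ share a component of $K-S$ or are both exposed.

Neither condition depends on $R$, which proves the claim. Let $J_W$ denote the common separation relation on $W$. By (M3), it is that of a MAG.

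*The distribution.* A *bundle* $\Pi$ is a family of $q+1$ disjoint directed paths in $D$, each with $L$ vertices. Let $R(\Pi)$ be the set of their first vertices. Every DAG has a finite-valued distribution that is Markov and faithful to it [21]. Choose such variables $(Q_v)_{v\in V}$ for $D_{R(\Pi)}$. Put $X_v^\Pi=(Q_v,Q_u)$ if $v$ lies on the path of $\Pi$ that starts at $u$, and $X_v^\Pi=Q_v$ otherwise.

If $R$ contains one vertex of each path, then $X^\Pi$ is Markov to $D_R$. Indeed, $Q_u$ is copied from parent to child along its path, and $y$ can read it from the chosen vertex. For any $W$, each path has a vertex that is not near, so $R$ can be chosen remote. Thus every $X^\Pi$ satisfies all the independencies of $J_W$.

At least $q+1$ rows have no near vertex, and each row contains a directed path with $L$ vertices. For a bundle made of such paths, $R(\Pi)$ is remote and $X_W^\Pi=Q_W$. The independencies of $X_W^\Pi$ are then exactly $J_W$.

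Take the $X^\Pi$ independent over all bundles, and let $P$ be the law of the variables $X_v=(X_v^\Pi)_\Pi$. Conditional mutual information adds over independent factors. So an independence holds in $P$ exactly when it holds in every factor. The marginal of $P$ on $W$ therefore has exactly the independencies $J_W$, which proves part 1.

*No global explanation.* Suppose a compositional graphoid has the order-3 table of $P$. Let $a\in U-z$, and let $S$ be its set of $K$-neighbours, so $|S|\le3$. The component of $a$ in $K-S$ is $\{a\}$, so $a$ is not exposed. Hence $a\perp_S w$ for every other $w\in V\setminus S$, including $y$.

Composition and weak union give $a\perp y\mid U-a$. Intersection over all $a\in U-z$ gives $(U-z)\perp y\mid z$. But every vertex of the large component of $K-z$ is exposed, and so depends on $y$ given $z$ under $P$. This contradiction proves part 2. ∎

### Proof of Proposition 3

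Partition $2r$ variables into nonempty sets $Q_1,\dots,Q_4$ with $|Q_1\cup Q_3|=|Q_2\cup Q_4|=r$. Consider the undirected graph whose only missing edges are those between $Q_1$ and $Q_3$ and those between $Q_2$ and $Q_4$. Every undirected graph has a regular Gaussian distribution that is Markov and faithful to it [22].

The order-$r$ table of this distribution has two families of independencies. Pairs in $Q_1\times Q_3$ are independent given $Q_2\cup Q_4$, and pairs in $Q_2\times Q_4$ are independent given $Q_1\cup Q_3$.

On a proper subset $W$, at most one family survives. If neither does, a complete DAG is a model. If, say, the first survives, take complete DAGs on $Q_2\cup Q_4$, on $Q_1\cap W$ and on $Q_3\cap W$. Making the first set parents of the other two gives a model. So the table is $(2r-1)$-consistent.

Suppose a MAG on all $2r$ variables has the observed adjacencies. It has a childless vertex, say in $Q_2$. This vertex is a collider between $Q_1$ and $Q_3$, so the MAG violates the first family. Thus no MAG has the properties in Theorem 1, and the table is not consistent. ∎

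### Proof of Theorem 5

Step 3 takes polynomially many consistency tests. It ends with an inconsistent $J_W$ all of whose proper restrictions are consistent, so $|W|\le18$ by Theorem 2. The recursion tree therefore has branching at most $c$ and depth at most $k$, and outputs occur only at leaves. This gives both bounds.

Let $J^*$ be a consistent table that differs from $I$ on $\Delta$, with $|\Delta|\le k$. Suppose the current $J$ differs from $I$ only within $\Delta$ and is inconsistent. Since $J^*_W$ is consistent, $J$ and $J^*$ differ on some test inside $W$. That test lies in $\Delta$ and has not yet been reversed, so one branch reverses it. Following such branches reaches a consistent table within $|\Delta|$ steps. ∎
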